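# A One-Identity Proof of Admissibility for Lipschitz Continuous Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detection algorithm is *admissible* if contaminating the normal data can raise the objective value of every optimally trained model. Kim, Kwon, Chang and Paik (2020) proved admissibility, with an explicit margin, for autoencoders that contract an integral probability metric and fit the normal data well enough. In this work, we prove their theorem at full strength by taking the seminorm of one linear identity. The proof needs no auxiliary lemma and applies the Lipschitz condition to a single pair of distributions. We also show, by an example on three points, that the threshold $(1-K)/2$ in the theorem cannot be raised.

## 1 INTRODUCTION

Reconstruction-based anomaly detection trains an autoencoder on normal data and flags the inputs that it reconstructs badly. This is sensible only if anomalies are in fact reconstructed worse than normal data. Kim et al. (2020) formalized the requirement as *admissibility* and showed that ordinary autoencoders can violate it. Their main result, Theorem 1, secures it for autoencoders that are $K$-Lipschitz continuous, with $K<1$, with respect to (w.r.t.) an integral probability metric (IPM).

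In this work, we study the *residual*, the signed measure obtained by subtracting the reconstructed distribution from the input distribution. The objective function is generally nonlinear in the contamination proportion, but the residual is affine in it. We make two contributions.

- We derive both assertions of the theorem, with the original hypotheses and constants, from one identity for the residual. (Section 3.2)
- We show that the resulting estimate is attained and that the threshold for admissibility is optimal. (Section 4)

Section 2 discusses earlier work. Section 3 presents the setting, the theorem and the identity, and explains what has been simplified. Section 4 gives the example. Complete proofs are in Appendix A.

## 2 RELATED WORKS

The relevant work concerns Lipschitz-based anomaly detection and elementary estimates for contractions.

The framework and the theorem are due to Kim et al. (2020). They extend to general IPMs a notion of Lipschitz continuity that Patrini et al. (2018) used for Wasserstein distance. Tong et al. (2020) place the Lipschitz constraint on a discriminator instead. They use linearity of expectation under contamination to prove a robustness bound, which is a different guarantee from admissibility.

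For a $K$-contraction $A$ of a metric space $(M,\rho)$, Palais (2007) based a proof of Banach's fixed point theorem on the *fundamental contraction inequality*

$$(1-K)\rho(u,v)\le \rho(u,Au)+\rho(v,Av). \tag{1}$$

This is the closest antecedent of our argument. Its linear counterpart is the textbook bound $\|v-Av\|\ge(1-\|A\|)\|v\|$. Viewing an IPM as a seminorm of a difference of measures is also standard (see Müller, 1997). We claim none of these ideas, and the proof invokes none of the cited results.

The proof of Kim et al. (2020) appears in supplementary material that was not available to us, and we know of no later proof. We therefore cannot certify how far our argument differs from theirs. Section 3.3 compares it instead with the shortest proof that we can assemble from (1).

## 3 PROPOSED PROOF

We first fix notation. Let $\Pi_{\mathcal X}$ be the set of Borel probability measures on the input domain $\mathcal X$. An autoencoder is a measurable map $h:\mathcal X\to\mathcal X$. Its push-forward, $(h\#\mu)(B):=\mu(h^{-1}(B))$, is linear in the finite signed measure $\mu$. For a class $\mathcal F$ of real functions on $\mathcal X$, put

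$$\|\mu\|:=\sup_{f\in\mathcal F}\Big|\int f\,d\mu\Big|,\qquad \gamma_{\mathcal F}(\mathbb P,\mathbb Q):=\|\mathbb P-\mathbb Q\|.$$

As in Kim et al. (2020), where $(\Pi_{\mathcal X},\gamma_{\mathcal F})$ is a metric space, the IPM $\gamma_{\mathcal F}$ is taken to be well defined and finite. Being a supremum of absolute values of linear functionals, $\|\cdot\|$ is a seminorm on the span of the differences $\mathbb P-\mathbb Q$.

The normal and abnormal distributions are $\mathbb P^{(0)}$ and $\mathbb P^{(1)}$. For $\nu\in[0,1]$, we write

$$\Delta:=\mathbb P^{(1)}-\mathbb P^{(0)},\qquad \mathbb P^{(\nu)}:=(1-\nu)\mathbb P^{(0)}+\nu\mathbb P^{(1)}=\mathbb P^{(0)}+\nu\Delta .$$

### 3.1 Formulation of Admissibility

The objective function is $T_{\mathcal F}(\mathbb P,h):=\gamma_{\mathcal F}(\mathbb P,h\#\mathbb P)$. The next two definitions are those of Kim et al. (2020).

**Definition 1.** *The algorithm with objective $T_{\mathcal F}$ and hypothesis space $\mathcal H$ is admissible if there is $\nu\in(0,1]$ such that every minimizer $h^{(0)}$ of $T_{\mathcal F}(\mathbb P^{(0)},\cdot)$ over $\mathcal H$ satisfies $T_{\mathcal F}(\mathbb P^{(\nu)},h^{(0)})>T_{\mathcal F}(\mathbb P^{(0)},h^{(0)})$.*

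**Definition 2.** *The class $\mathcal H^{(K)}_{\mathcal F}$ of $K$-Lipschitz continuous autoencoders consists of all $h$ such that $\gamma_{\mathcal F}(h\#\mathbb P,h\#\mathbb Q)\le K\gamma_{\mathcal F}(\mathbb P,\mathbb Q)$ for all $\mathbb P,\mathbb Q\in\Pi_{\mathcal X}$.*

### 3.2 Admissibility via the Residual Identity

**Theorem 1.** (Theorem 1 of Kim et al., 2020) *Let $K\in(0,1)$ and $\epsilon<(1-K)/2$. Suppose that $h\in\mathcal H^{(K)}_{\mathcal F}$ satisfies*

$$T_{\mathcal F}(\mathbb P^{(0)},h)<\epsilon\,\gamma_{\mathcal F}(\mathbb P^{(0)},\mathbb P^{(1)}). \tag{2}$$

*Then the algorithm with objective $T_{\mathcal F}$ and hypothesis space $\mathcal H^{(K)}_{\mathcal F}$ is admissible, and for every $\nu\in(0,1]$,*

$$T_{\mathcal F}(\mathbb P^{(\nu)},h)>T_{\mathcal F}(\mathbb P^{(0)},h)+\big(\nu(1-K)-2\epsilon\big)\gamma_{\mathcal F}(\mathbb P^{(0)},\mathbb P^{(1)}). \tag{3}$$

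Define the residual $r_\nu:=\mathbb P^{(\nu)}-h\#\mathbb P^{(\nu)}$, so that $\|r_\nu\|=T_{\mathcal F}(\mathbb P^{(\nu)},h)$. Since $\mathbb P^{(\nu)}-\mathbb P^{(0)}=\nu\Delta$ and $h\#$ is linear,

$$\boxed{\ \nu\Delta=r_\nu-r_0+\nu\,h\#\Delta.\ } \tag{4}$$

That is, whatever part of the contamination the autoencoder fails to reproduce appears as a change in the residual. The autoencoder reproduces at most a fraction $K$ of it. Taking the seminorm of (4) turns this observation into the theorem (Appendix A.1).

### 3.3 Comparison with the Metric Argument

A proof through (1) has three stages before hypothesis (2) is used.

1. Apply the triangle inequality along the chain $\mathbb P^{(0)},\,h\#\mathbb P^{(0)},\,h\#\mathbb P^{(\nu)},\,\mathbb P^{(\nu)}$, and apply the Lipschitz condition to $(\mathbb P^{(0)},\mathbb P^{(\nu)})$. This proves (1) for that pair.
2. Return to the definition of the IPM and prove the mixture formula $\gamma_{\mathcal F}(\mathbb P^{(0)},\mathbb P^{(\nu)})=\nu\gamma_{\mathcal F}(\mathbb P^{(0)},\mathbb P^{(1)})$.
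3. Substitute the second result into the first.

Identity (4) replaces these stages by one estimate. The intermediate distances $\gamma_{\mathcal F}(\mathbb P^{(0)},\mathbb P^{(\nu)})$ and $\gamma_{\mathcal F}(h\#\mathbb P^{(0)},h\#\mathbb P^{(\nu)})$ never appear. Each of the four terms of (4) is either measured in the statement of the theorem or bounded directly by its hypothesis. The saving is modest, because the metric argument is already short and both proofs rest on subadditivity and homogeneity.

The identity also displays exactly what is needed from Definition 2, namely the single inequality $\|h\#\Delta\|\le K\|\Delta\|$. The proof thus applies verbatim to any hypothesis space whose members satisfy this inequality, such as the $K$-Lipschitz continuous autoencoders of a fixed architecture.

## 4 SHARPNESS

We now check that the one-step estimate gives away nothing in the constants.

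**Example 1.** Let $\mathcal X=[-1,1]$ and let $\mathcal F$ be the class of 1-Lipschitz real functions, so that $\gamma_{\mathcal F}$ is Wasserstein distance. For $K\in(0,1)$ and $a\in[0,1/2]$, take

$$h(x)=Kx,\qquad \mathbb P^{(0)}=a\delta_{-1}+(1-a)\delta_0,\qquad \mathbb P^{(1)}=a\delta_0+(1-a)\delta_1,$$

where $\delta_x$ is the point mass at $x$.

**Proposition 1.** *In Example 1, $h\in\mathcal H^{(K)}_{\mathcal F}$ and $\|\Delta\|=1$. Moreover:*

*(i) If $a=0$ or $\nu=1$, then $\|r_\nu\|+\|r_0\|=\nu(1-K)\|\Delta\|$.*

*(ii) If $a=1/2$, then (2) holds for every $\epsilon>(1-K)/2$, but the algorithm with objective $T_{\mathcal F}$ and hypothesis space $\mathcal H^{(K)}_{\mathcal F}$ is not admissible.*

That is, the estimate drawn from (4) can be an equality at every contamination level, and the threshold $(1-K)/2$ cannot be raised for any $K$.

## 5 CONCLUSION

The admissibility theorem of Kim et al. (2020) follows from one identity, which says that the residual is affine in the contamination proportion. The argument needs contraction only in the direction from the normal to the abnormal distribution, and it yields the optimal threshold.

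## A PROOFS

### A.1 Proof of Theorem 1

Take the seminorm of (4) and use $\|h\#\Delta\|\le K\|\Delta\|$:

$$\nu\|\Delta\|\le\|r_\nu\|+\|r_0\|+\nu K\|\Delta\|.$$

Since $\|r_0\|<\epsilon\|\Delta\|$ by (2),

$$\|r_\nu\|-\|r_0\|\ \ge\ \nu(1-K)\|\Delta\|-2\|r_0\|\ >\ \big(\nu(1-K)-2\epsilon\big)\|\Delta\|,$$

which is (3). Every minimizer $h^{(0)}\in\mathcal H^{(K)}_{\mathcal F}$ fits $\mathbb P^{(0)}$ at least as well as $h$, so it too satisfies (2), and hence (3). At $\nu=1$ the last term of the strict inequality (3) is nonnegative, which gives admissibility. ∎

### A.2 Proof of Proposition 1

If $f\in\mathcal F$, then $(f\circ h)/K\in\mathcal F$, so $h\in\mathcal H^{(K)}_{\mathcal F}$. Next,

$$\int f\,d\Delta=a\big(f(0)-f(-1)\big)+(1-a)\big(f(1)-f(0)\big)$$

has absolute value at most 1, and equals 1 for $f(x)=x$. Thus $\|\Delta\|=1$.

Every $f\in\mathcal F$ satisfies $|f(x)-f(Kx)|\le(1-K)|x|$, and $f(x)=|x|$ gives $f(x)-f(Kx)=(1-K)|x|$ for all $x$. Hence $T_{\mathcal F}(\mathbb P,h)=(1-K)\int|x|\,d\mathbb P(x)$ for every $\mathbb P$, and in particular

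$$\|r_\nu\|=(1-K)\big(a+\nu(1-2a)\big).$$

Therefore $\|r_\nu\|+\|r_0\|=(1-K)\big(\nu+2a(1-\nu)\big)$, which proves (i).

Now let $a=1/2$. Then $\|r_\nu\|=(1-K)/2$ for all $\nu\in[0,1]$. So (2) holds whenever $\epsilon>(1-K)/2$, and no contamination level raises the objective value of $h$. It remains to show that $h$ is a minimizer.

Let $g\in\mathcal H^{(K)}_{\mathcal F}$, and let $I$ be the closed interval with endpoints $g(-1)$ and $g(0)$. Because $\gamma_{\mathcal F}(\delta_x,\delta_y)=|x-y|$, Definition 2 shows that $I$ has length at most $K$. The function $f(x)=\operatorname{dist}(x,I)$ belongs to $\mathcal F$ and vanishes at $g(-1)$ and $g(0)$. Passing from $-1$ to $0$ through their nearest points in $I$ gives $1\le f(-1)+K+f(0)$. Consequently,

$$T_{\mathcal F}(\mathbb P^{(0)},g)\ \ge\ \frac{f(-1)+f(0)}{2}\ \ge\ \frac{1-K}{2}\ =\ T_{\mathcal F}(\mathbb P^{(0)},h).$$

Thus $h$ is a minimizer, and (ii) follows. ∎
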